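# TREATING HIDDEN REASONING AS THE PRICE OF A FROZEN READOUT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A context moves a language model's hidden state but leaves its readout fixed, so some weight updates are beyond every deterministic context. A random context, such as a sampled prompt or a hidden reasoning trace, escapes this argument. We determine how much randomness the escape takes. Each next-token distribution has a cost, and the best error with $K$ contexts is, up to an explicit window, the probability that the costs along an aligned response add up to more than $\log K$. We then evaluate the cost for large vocabularies. Under a frozen readout, Gaussian noise of any fixed size in the output bias can require a hidden trace as long as the response. Retraining the readout does not remove the barrier: imitating a model with a fraction $\alpha$ of its width can require $1-\sqrt{\alpha(2-\alpha)}$ hidden tokens per response token, and with fewer the total variation error tends to one. For a random constitution we find the exact limiting tradeoff between width, trace length and error. The lower bounds hold at every depth and precision.

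## 1 INTRODUCTION

One can give a language model a new policy by retraining it or by changing what it reads. Anonymous (2026) asked when the second can stand in for the first, and located a barrier in the last layer. All context-induced log-probability shifts satisfy linear constraints set by the frozen readout, and a weight update can violate them.

That argument does not survive averaging over contexts, and its authors leave open what random contexts can reach. The omitted case includes every reasoning model, since such a model samples a trace and then answers conditionally on it. We ask whether hidden randomness can replace a change of weights, and how much of it a response of $T$ tokens needs.

The paper has three contributions. First, we characterize the policies that random contexts reach and find a sharp threshold for the number of contexts, for an arbitrary readout and an arbitrary history-dependent target (Theorem 2). Second, we show that a small random update of the output bias costs the entire tail entropy of the aligned policy (Theorem 3). Third, we let the imitating model choose its own readout. We prove a width hierarchy that hidden reasoning overcomes only at length proportional to the response (Theorem 4), and an exact exchange rate between width and reasoning (Theorem 5).

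## 2 Related Work

Prompts can make suitable frozen transformers universal approximators (Petrov et al., 2024; Hsu & Lai, 2026), although the information they convey is limited (Meyer et al., 2025). Gaitonde et al. (2026) show that reasoning helps a model with a short context window to sample a hierarchical language. Our lower bounds let the model see the whole history and know the target exactly.

Yang et al. (2018) identified the softmax bottleneck and proposed mixtures of softmaxes as a remedy. Ganea et al. (2019) bound the error of one softmax. Montúfar (2013) studies mixtures of exponential families through the faces of a polytope. Zucchet et al. (2026) use neighborly polytopes and sign-pattern counting to relate width to the support size of a target. Raikova (2026) describes mixtures of width-one attention heads. These results concern a single prediction. We study one hidden variable shared by a whole response.

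The framework of Theorem 2 is channel resolvability (Wyner, 1975; Han & Verdú, 1993). For i.i.d. targets on finite channels, Watanabe & Hayashi (2014) prove a strong converse, and Bastani Parizi & Telatar (2016) show that feedback does not lower the rate. Our upper bound is the classical random-coding argument. Our lower bound is a finite-length strong converse in which both the target and the components may depend arbitrarily on the past. The remaining theorems determine what this rate is for a softmax.

## 3 Setup

**Models and states.** There are $V\ge 2$ tokens and finitely many tasks. A state $s_t=(x,y_{<t})$ is a task with a partial response. The aligned model has next-token law $q_s$ at state $s$, and response law $q(\cdot\mid x)$ on sequences of length $T$. Logarithms are natural, $H$ is entropy, and $a_+=\max\{a,0\}$.

**Readouts.** A readout of width $d$ gives each token a vector $g_v\in\mathbb R^d$ and a bias $b_v$. A hidden state $h$ produces $p_h(v)\propto\exp(h^\top g_v+b_v)$. Let $\mathcal F$ be the closure of $\{p_h:h\in\mathbb R^d\}$. A policy is *admissible* if all its next-token laws lie in $\mathcal F$. Hard prompts, soft prompts, key–value prefixes and deterministic latent computation all induce admissible policies.

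**Random contexts.** A random context with $K$ possible values induces a mixture of $K$ admissible policies. The best error at task $x$ is

$$E_K(x)=\inf\ \mathrm{TV}\Big(\sum_{z=1}^K w_z\,p_z(\cdot\mid x),\ q(\cdot\mid x)\Big),$$

over probability vectors $w$ and admissible $p_z$. Both may depend on $x$, so retrieval is included.

A hidden trace of at most $n$ tokens has $K\le 2V^n$. Conversely, a model with zero bias can emit $n$ uniform tokens and use them as an index in $\{1,\dots,V^n\}$. Thus $\log K/\log V$ is a trace length.

**Steering.** A lower bound on $E_K$ applies to every model with the given readout. An upper bound presumes that the hidden state can be set freely. The following lookup construction, in the spirit of Petrov et al. (2024), shows that sufficiently long prefixes provide this control.

**Proposition 1 (steering).** *Suppose the last multi-head softmax attention layer of a transformer has a surjective output projection. Suppose that in each of its heads, distinct states have nonzero queries with distinct directions. Let $\mathcal F_0$ be the closure of the range of the continuous map from the residual stream after that layer to the next-token law. Then key–value prefixes in that layer approximate every policy with next-token laws in $\mathcal F_0$.*

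For the proof, see Appendix A.1.

**Cost.** For a finitely supported law $\nu$ on $\mathcal F$, write $\bar p=\mathbb E_{p\sim\nu}\,p$. The *cost* of a next-token law $q$, and its relaxation with penalty $\Gamma\ge0$, are

$$c(q)=\min_{\nu:\ \bar p=q}\big[H(q)-\mathbb E_\nu H(p)\big],\qquad c_\Gamma(q)=\min_{\nu}\big[H(q)-\mathbb E_\nu H(p)+\Gamma\,\mathrm{TV}(\bar p,q)\big].$$

We set $c(q)=\infty$ outside $\operatorname{conv}\mathcal F$. The cost is the part of the entropy of $q$ that the sampler cannot supply, so that the context must. It equals $\min_{\bar p=q}\mathbb E_\nu\mathrm{KL}(p\|q)$ and vanishes exactly on $\mathcal F$.

Say that $q$ has *margin* $\beta$ if every vector with sum one within $\ell_1$ distance $2\beta$ of $q$ lies in $\operatorname{conv}\mathcal F$. Lemma 6 shows that $c_\Gamma\uparrow c$, and that under margin $\beta$ equality holds once $\Gamma\ge(\log V)/\beta$.

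## 4 CAN A RANDOM CONTEXT REPRODUCE AN UPDATE?

Add the costs along a response:

$$C(y)=\sum_{t=1}^T c(q_{s_t}),\qquad C_\Gamma(y)=\sum_{t=1}^T c_\Gamma(q_{s_t}).$$

**Theorem 2 (threshold).** *Let $\mathcal F$ be any nonempty compact set of next-token laws, and fix an aligned policy and a task $x$.*

*(i) $E_K(x)=0$ for some $K$ if and only if $q_s\in\operatorname{conv}\mathcal F$ at every state the aligned policy reaches from $x$.*

*(ii) For all $K\ge1$, $\Gamma\ge0$ and $a>0$, with $y\sim q(\cdot\mid x)$,*

$$\Pr\big[C_\Gamma(y)\ge\log K+3a\big]-\epsilon\ \le\ E_K(x)\ \le\ \Pr\big[C(y)>\log K-2a\big]+\epsilon,$$

*where $\epsilon=e^{-a/2}+4TB^2/a^2$ and $B=\Gamma+\log V+2$. Equally likely contexts achieve the upper bound.*

For the proof, see Appendix A.3.

Suppose $V$ is fixed and the aligned laws have a common margin. Taking $a=T^{2/3}$ gives

$$E_K(x)=\Pr\big[C(y)>\log K\pm o(T)\big]\pm o(1).$$

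The optimal error curve is therefore the tail of the accumulated cost. Below the threshold the error tends to one, so a single response distinguishes the two models. This includes deterministic contexts, $K=1$, whenever the cost grows linearly. By comparison, the floor in Theorem 8 of Anonymous (2026) is at most the probability of one token.

The lower bound also holds when $n$ hidden tokens are interleaved with the response, with $K=2^{n+T}V^n$ (Appendix A.3).

## 5 WHAT DOES A SMALL UPDATE COST?

Let the aligned model differ from the base model by $b_v\mapsto b_v+\xi_v$, where the $\xi_v$ are independent $N(0,\sigma^2)$. By Jensen's inequality, the expected KL divergence from the base law to the aligned law is at most $\sigma^2/2$ at each state. The cost is governed by a different quantity, the *tail entropy*

$$H_k(q)=\sum_v q(v)\Big(\log\frac1{k\,q(v)}\Big)_+ .$$

**Theorem 3 (frozen readout).** *Fix $\sigma>0$ and let $V$ be large. There are a constant $C_\sigma$ and a penalty $\Gamma=V^{o(1)}$ such that the following holds for every base model of width $d\le V$.*

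*(i) With probability at least $1-3/V^2$ over $\xi$, at all states simultaneously,*

$$c_\Gamma(q_s)\ \ge\ H_d(q_s)-C_\sigma(\log\log V)^2 .$$

*(ii) If $\mathcal F$ contains every law supported on at most $k$ tokens, then $c(q)\le H_k(q)+\log(2+2\log V)$ for all $q$.*

For the proof, see Appendix B.

A readout on the moment curve satisfies (ii) with $k=\lfloor d/2\rfloor$, because its polytope is neighborly (see Montúfar, 2013, Lemma 7). So (i) is tight up to its additive term.

For $T\ge\Gamma^2$, Theorem 2 now says that the context must carry the whole tail entropy of the response, up to $o(T\log V)$. The leading term does not shrink with $\sigma$. For example, if the base policy is uniform and $d=V^{o(1)}$, the hidden trace needs $(1-o(1))T$ tokens.

## 6 CAN HIDDEN REASONING REPLACE WIDTH?

In Theorem 3 the readout is fixed before the update. We now allow it to be chosen for the target, and constrain only its width. The model is trained in any way and then reasons before it answers.

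### 6.1 WHERE HIDDEN REASONING FAILS

**Theorem 4 (width hierarchy).** *Fix $\alpha\in(0,1)$ and $\varepsilon>0$. Let $V,T\to\infty$, let $d'$ be even and $d\ge2$, and assume one of the following:*

*(a) $d$ is even, $d\le\alpha d'$, $d'\le V^{1/2-\varepsilon}$, and $\Lambda=\log(V/d'^2)$;*

*(b) $2(d+1)\le\alpha d'$, $d'\le V^{1-\varepsilon}$, and $\Lambda=\log(V/d')$.*

*There are a task distribution and an aligned model of width $d'$, using no hidden reasoning, such that*

$$\log K\le\Big(1-\sqrt{\alpha(2-\alpha)}-\varepsilon\Big)\,T\Lambda\qquad\Longrightarrow\qquad \mathbb E_x E_K(x)\to1,$$

*uniformly over all readouts of width $d$.*

For the proof, see Appendix C.3.

The aligned model is simple. Each token has $d'/2$ attributes, and each clause asks for a random token with a given value of one attribute.

When $d'=V^{o(1)}$, the bound in (a) is $1-\sqrt{\alpha(2-\alpha)}$ hidden tokens per response token. This is positive for every $\alpha<1$, so for fixed even $d$ it separates width $d+2$ from width $d$. It tends to one as $\alpha\to0$. No bound above one is possible, because a readout on a circle has $c(q)\le H(q)\le\log V$ for every $q$.

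### 6.2 WHERE HIDDEN REASONING SUCCEEDS

Consider a constitution with $M$ clauses, one for each of $M$ equally likely tasks. Under clause $j$ the response is i.i.d. from a law $q_j$, and the $q_j$ are drawn independently and uniformly from the simplex. Width $M$ suffices to follow this constitution without reasoning. Define the increasing bijection $\psi:(0,\infty)\to(0,1)$ by

$$\psi(\mu)=\int_0^1e^{-w/\mu}\,dw=\mu\big(1-e^{-1/\mu}\big).$$

**Theorem 5 (exchange rate).** *Let $V,T\to\infty$ with $d\ge2$ even and $d=V^{o(1)}$. Suppose*

$$\frac{2M}{d\log V}\to\mu\in(0,\infty),\qquad \frac{\log K}{T\log V}\to\tau\in(0,1).$$

*Then, in probability over the constitution,*

$$\inf_{\text{readouts of width }d}\ \mathbb E_xE_K(x)\ \longrightarrow\ \Big(1-\frac{\psi^{-1}(\tau)}{\mu}\Big)_+ .$$

For the proof, see Appendix C.4.

The threshold for following the whole constitution is thus $\mu(1-e^{-1/\mu})$ hidden tokens per response token. With a shorter trace, it is asymptotically optimal to follow some clauses and abandon the others.

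## 7 Discussion

Random contexts turn the readout barrier into a cost paid per token. For a typical small bias update that cost is the tail entropy of the policy, and a gap in width can force it even after retraining. These are reasons for a model to sample hidden tokens that have nothing to do with computation.

The lower bounds in Sections 5 and 6 use only that token probabilities are a nondecreasing function of the logits. They therefore also cover temperature and truncated sampling, provided tied tokens are treated alike.

The results have limits. Theorem 2 holds at every size, but Theorems 3–5 are asymptotic in $V$ and give no useful numbers for current models. The upper bounds count randomness and ignore the size of the network or prefix that uses it. Updates that preserve the readout have cost zero, so their difficulty must lie elsewhere. We do not know whether the constant in Theorem 4 is optimal for a fixed $\alpha$.

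## A PROOFS FOR THE THRESHOLD

### A.1 Proposition 1

In each head, give every state one prefix slot whose key is $\beta$ times that state's normalized query. The queries and content scores of the last layer do not depend on this prefix. At each state, the score of its own slot exceeds all others by an amount that diverges with $\beta$. The head output therefore tends to the value in that slot. By surjectivity, the values can be chosen to put the residual stream at any prescribed point at each state. ∎

### A.2 Two lemmas

**Lemma 6 (duality).** *The cost $c_\Gamma(q)$ is the maximum of $H(q)-\kappa-\langle\lambda,q\rangle$ over $\kappa\in\mathbb R$ and $\lambda\in[0,\Gamma]^V$ satisfying*

$$H(p)\le\kappa+\langle\lambda,p\rangle\quad\text{for all }p\in\mathcal F.\tag{A.1}$$

*Moreover $c_\Gamma\uparrow c$, with equality at $q$ if $q$ has margin $\beta$ and $\Gamma\ge(\log V)/\beta$.*

*Proof.* The pairs $(\bar p,\mathbb E_\nu H(p))$ form a compact convex set, and $\Gamma\,\mathrm{TV}(\bar p,q)=\max_\lambda\langle\lambda,\bar p-q\rangle$. The minimax theorem gives the formula, and compactness gives the limit.

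Suppose $\mathrm{TV}(\bar p,q)=\delta>0$. Under the margin, $r=q+(\beta/\delta)(q-\bar p)$ lies in $\operatorname{conv}\mathcal F$, and $q=(\beta\bar p+\delta r)/(\beta+\delta)$. Hence

$$c(q)\le H(q)-\tfrac{\beta}{\beta+\delta}\,\mathbb E_\nu H(p)\le H(q)-\mathbb E_\nu H(p)+\tfrac\delta\beta\log V.\qquad∎$$

The next lemma is standard (Wyner, 1975; Han & Verdú, 1993; Cuff, 2013).

**Lemma 7 (soft covering).** *Let $Y$ have density $f_U$ given $U$, and marginal density $f$. Let $\hat f$ be the average of $f_{U_1},\dots,f_{U_N}$ for independent copies of $U$. For every event $\mathcal G$ and $L>0$,*

$$\mathbb E\int_{\mathcal G}(f-\hat f)_+\le\Pr\big[Y\in\mathcal G,\ f_U(Y)>Lf(Y)\big]+\sqrt{L/N}.$$

*Proof.* Put $f'_U=f_U\mathbf 1\{f_U\le Lf\}$. Then

$$(f-\hat f)_+\le(f-\mathbb Ef'_U)+\Big|\mathbb Ef'_U-\frac1N\sum_if'_{U_i}\Big|.$$

The first term integrates over $\mathcal G$ to the stated probability. The second has mean square at most $Lf^2/N$ at each point. ∎

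### A.3 Theorem 2

**Idea of the proof.** A dual solution assigns each response a code length. Every admissible policy mostly produces responses whose probability is at least what that length suggests. The aligned policy spreads its mass more thinly, by a factor $e^{C_\Gamma}$, so fewer than $e^{C_\Gamma}$ admissible policies cannot cover it.

We use one moment bound. If $v\sim p$, then $\Pr[-\log p(v)>\log V+t]\le e^{-t}$. Hence $\log p(v)$ has $L^2$ norm at most $\log V+2$.

*Step 1: a test that every context fails.* At each state choose an optimal pair $(\kappa_s,\lambda_s)$ in Lemma 6, and put

$$W(y)=\sum_t\big(\kappa_{s_t}+\lambda_{s_t}(y_t)\big).$$

Under an admissible $p_z$, the increments of $-\log p_z(y)-W(y)$ have conditional mean at most zero by (A.1). Their conditional variance is at most $B^2$. Chebyshev's inequality for the martingale part gives

$$\Pr_{y\sim p_z}\big[p_z(y)<e^{-W(y)-a}\big]\le TB^2/a^2.\tag{A.2}$$

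Let $\mathcal E=\{y:\ p_z(y)<e^{-W(y)-a}\text{ for all }z\le K\}$. Every mixture of the $p_z$ gives $\mathcal E$ probability at most $TB^2/a^2$.

*Step 2: the aligned policy passes it.* Under $q$, the increments of $-\log q(y)-W(y)-C_\Gamma(y)$ have conditional mean zero and conditional variance at most $B^2$. So, outside an event of probability $TB^2/a^2$, the inequality $C_\Gamma(y)\ge\log K+3a$ implies

$$q(y)\le e^{-W(y)-2a}/K.$$

If such a $y$ is not in $\mathcal E$, then $q(y)\le e^{-a}p_z(y)/K$ for some $z$. These responses have total aligned probability at most $e^{-a}$. Therefore

$$q(\mathcal E)\ge\Pr[C_\Gamma\ge\log K+3a]-TB^2/a^2-e^{-a}.$$

Subtracting the bound of Step 1 proves the lower bound.

*Step 3: the upper bound.* Let $\nu_s$ attain $c(q_s)$, and choose it arbitrarily where the cost is infinite. Draw an admissible policy $U=(p_s)_s$ with independent $p_s\sim\nu_s$. The states along a response are distinct, so the mean response law $f$ equals $q$ on $\mathcal G=\{y:C(y)\le\log K-2a\}$.

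Under the joint law of $U$ and $y$, consider the increments

$$\log\frac{p_{s_t}(y_t)}{q_{s_t}(y_t)}-c(q_{s_t}),$$

set to zero at states of infinite cost. They are martingale differences with variance at most $4B^2$. If $y\in\mathcal G$ and $f_U(y)>Ke^{-a}f(y)$, their sum exceeds $a$.

Apply Lemma 7 with $N=K$ and $L=Ke^{-a}$. Since $\mathrm{TV}(q,\hat f)\le q(\mathcal G^c)+\sum_{\mathcal G}(f-\hat f)_+$, some choice of $K$ policies achieves the stated bound.

*Step 4: exact reproduction.* The infimum defining $E_K$ is attained, by compactness. The next-token law of a mixture is a posterior average of laws in $\mathcal F$, which proves necessity in (i). If all reachable costs are finite, the random policy of Step 3 takes finitely many values and has mean $q$, which proves sufficiency. ∎

**Interleaved reasoning.** Let $z$ list the hidden tokens and their positions, and let $p_z$ be the policy obtained by inserting them there. Each visible token is drawn from a law in $\mathcal F$ given everything generated before it. So (A.2) holds under the joint law of $(z,y)$, and Steps 1 and 2 are otherwise unchanged. There are at most $2^{n+T}V^n$ values of $z$.

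## B PROOF FOR SMALL UPDATES

**The objects.** Let $\mathcal H$ be the family of token sets $\{v:h^\top g_v+b_v\ge t\}$. They are cut out by halfspaces in $\mathbb R^{d+1}$, so $|\mathcal H|\le(V+1)^{d+2}$ by Sauer's lemma. Every superlevel set of a softmax lies in $\mathcal H$, and limits inherit this property. Every law is a mixture of the uniform laws on its superlevel sets.

Write $\Lambda=\log V$, and put

$$A=\{v:\xi_v\le-\log\Lambda\},\qquad A^+=\{v:\xi_v\ge0\},\qquad\theta=\Pr[v\in A]\le\tfrac12 .$$

The Gaussian tail gives $\log(1/\theta)=O_\sigma((\log\Lambda)^2)$. Set $r=\lceil(d+4)\log(V+1)\rceil$ and $m=24r/\theta$.

**Idea of the proof.** The aligned policy nearly avoids the random set $A$. A law in $\mathcal F$ can avoid it only by concentrating on about $d$ tokens.

*Step 1: all halfspaces are typical.* A binomial variable with mean $\mu$ exceeds $2\mu+r$, or falls below $\mu/2-r$, with probability at most $e^{-r}$ each. With probability at least $1-3/V^2$, every $R\in\mathcal H$ therefore satisfies

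$$\theta|R|/2-r\le|R\cap A|\le2\theta|R|+r,\qquad|R\cap A^+|\ge|R|/4-r .$$

In particular $|R\cap A|\le8\theta|R\cap A^+|+5r$.

*Step 2: the aligned law avoids most of $A$.* Fix a state with base law $\pi$ and aligned law $q\propto\pi e^\xi$. Remove from $A$ its $5r$ most probable tokens under $\pi$, and call the remainder $A'$. Every superlevel set $R$ of $\pi$ has

$$|R\cap A'|=(|R\cap A|-5r)_+\le8\theta|R\cap A^+|.$$

Integrating over levels gives $\pi(A')\le8\theta\,\pi(A^+)$. The normalizer of $q$ is at least $\pi(A^+)$, and $e^\xi\le1/\Lambda$ on $A'$. Hence $q(A')\le8\theta/\Lambda$.

*Step 3: a diffuse law cannot avoid it.* If $R\in\mathcal H$ and $|R|\ge m$, then $|R\cap A'|\ge\theta|R|/2-6r\ge\theta|R|/4$. Write any $p\in\mathcal F$ as $(1-w)p'+wp''$, where $p''$ collects the superlevel sets of size at least $m$. Then $w\le4p(A')/\theta$.

The other superlevel sets are nested, so $p'$ is supported on fewer than $m$ tokens. Put $\ell(v)=\min\{\log(1/q(v)),\log m\}$. Bound $H(p')$ by its cross-entropy against the average of $q$ and the uniform law on its support. This gives $H(p')\le\log2+\langle\ell,p'\rangle$. Therefore

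$$H(p)\le\log2+(1-w)H(p')+w\Lambda\le2\log2+\big\langle\ell+(4\Lambda/\theta)\mathbf 1_{A'},\,p\big\rangle .$$

This is (A.1) with $\Gamma=\log(24V\lceil(V+4)\log(V+1)\rceil/\theta)+4\Lambda/\theta=V^{o(1)}$. Lemma 6 and Step 2 give

$$c_\Gamma(q)\ge H_m(q)-2\log2-32\ge H_d(q)-\log(m/d)-34 .$$

Since $m/d=O(\Lambda/\theta)$, this proves (i).

*Step 4: the upper bound.* Sort the tokens by decreasing $q(v)$, cut them into blocks of size $k$, and decompose $q$ into its conditional laws on the blocks. The cost of this decomposition is the entropy of the block index $j$. Token $v$ has $j\le2\max\{1,1/(kq(v))\}$. The weights $1/(j(1+\Lambda))$ sum to at most one, so the entropy is at most $\mathbb E\log j+\log(1+\Lambda)$. This proves (ii). ∎

## C PROOFS FOR WIDTH

### C.1 Counting what a readout can express

An *incidence matrix* records which of $V$ points $(g_v,b_v)\in\mathbb R^{d+1}$ lie in which of $n$ halfspaces $h^\top g+b\ge t$. Both the points and the halfspaces may vary.

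**Lemma 8 (counting).** *Let $n,V\ge2(d+1)$.*

*(a) For even $d\ge2$, the logarithm of the number of incidence matrices with at most $kV$ ones is at most*

$$\frac{dV}2\log\frac nd+C_0\,dV\log\Big(2+\frac kd\Big)+C_0\,nd^2\log n,$$

*where $C_0$ is an absolute constant.*

*(b) For every $d$, the logarithm of the number of incidence matrices is at most $(d+1)(n+V)\log\frac{8en}{d+1}$.*

The factor $1/2$ in (a) is what gives every ratio $\alpha<1$ in Theorem 4 and the exact constant in Theorem 5. The proof combines arguments of Goodman & Pollack (1986) and Clarkson & Shor (1989) with Seidel's (1995) proof of the asymptotic upper bound theorem (McMullen, 1970).

*Proof.* Warren (1968) proved that $P\ge m$ real polynomials of degree at most $\Delta$ in $m$ variables take at most $(4e\Delta P/m)^m$ sign patterns with no zero entry. After lowering the thresholds slightly, no point lies on a boundary. Part (b) is then Warren's bound with $P=nV$, $\Delta=2$ and $m=(d+1)(n+V)$.

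For (a), put $D=d+1$. Perturb the hyperplanes into general position without changing the incidences.

*Step 1: arrangements.* Every cell of the arrangement has a vertex, and each vertex touches $2^D$ cells. By Cramer's rule, the incidence vectors of all cells are determined by the signs of the $D\times D$ minors of the normals and the $(D+1)\times(D+1)$ minors of the full coefficient matrix. These are at most $n^{D+1}$ polynomials of degree at most $D+1$ in $n(D+1)$ variables. So there are at most $(4en^D)^{n(D+1)}$ possible lists of cells.

*Step 2: one polyhedron.* Intersect the closed complements of any subfamily of the halfspaces, and fix a generic linear function. At each vertex, at least $d/2+1$ of the $d+1$ edges ascend, or at least that many descend. Choose $d/2+1$ such edges. They span a face cut out by $d/2$ hyperplanes, and the vertex is the unique minimum or maximum on that face. The polyhedron therefore has at most $2\binom n{d/2}\le2(2en/d)^{d/2}$ vertices.

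*Step 3: shallow cells.* Keep each halfspace independently with probability $\pi=D/(j+D)$. An arrangement vertex strictly inside at most $j$ halfspaces becomes a vertex of the resulting polyhedron with probability at least

$$\pi^D(1-\pi)^j\ge\big(e(1+j/D)\big)^{-D}.$$

By Step 2, the number of cells lying in at most $j$ halfspaces is at most $2\big(2e(1+j/D)\big)^D(2en/d)^{d/2}$.

*Step 4: placing the points.* Let point $v$ lie in $j_v$ halfspaces, with $\sum_vj_v\le kV$. There are at most $(e(k+1))^V\le e^V(1+k/D)^{DV}$ such sequences. By concavity, $\prod_v(1+j_v/D)\le(1+k/D)^V$. Multiplying the counts of arrangements, sequences and cells gives (a). ∎

### C.2 From cost to halfspaces

**The objects.** Fix a readout and a finite family of laws $q_j$. Put $\Gamma=T^{1/4}\log V$. Let $\nu_j$ attain $c_\Gamma(q_j)$, with mean $\bar p_j$, and put $\delta=\operatorname{avg}_j\mathrm{TV}(\bar p_j,q_j)$. For $L\ge1$ define

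$$Y_{jv}=\mathbb E_{p\sim\nu_j}\min\{Vp(v),L\}\le V\bar p_j(v),\qquad t(L)=\operatorname{avg}_{j,v}Y_{jv}.$$

The function $t$ is nondecreasing and at most one. It is the mass that remains when every component is capped at $L/V$.

**Lemma 9 (levels).**

$$\operatorname{avg}_jc_\Gamma(q_j)\ \ge\ \operatorname{avg}_jH(q_j)-\log V+\int_0^\infty\big(1-t(e^\ell)\big)\,d\ell+\Gamma\delta .$$

*Proof.* For $x\ge0$ we have $\int_0^\infty(x-e^\ell)_+\,d\ell\le x\log x-x+1$. At $x=Vp(v)$, the average of the right side over $v$ is $\log V-H(p)$. Now average over $p$ and $j$. ∎

If $\delta>2T^{-1/4}$, the average cost is at least $\log V$, which exceeds every bound claimed below. We may therefore assume $\delta\le2T^{-1/4}=o(1)$.

A *random halfspace for $j$* is the set $\{v:Vp(v)\ge\zeta\}$, where $p\sim\nu_j$ and $\zeta$ is uniform on $(0,L]$. It belongs to $\mathcal H$, and it contains $v$ with probability $Y_{jv}/L$.

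### C.3 Theorem 4

**The objects.** Put $A=d'/2$, $u=\sqrt{\alpha/(2-\alpha)}$ and $N=\lfloor e^{u\Lambda}\rfloor$. Note that $\varepsilon\log V\le\Lambda\le\log V$.

Give each token independent uniform attributes $a_1(v),\dots,a_A(v)\in\{1,\dots,N\}$. For a clause $j=(i,a)$, let $q_j$ be uniform on $Q_j=\{v:a_i(v)=a\}$. By the Chernoff bound, with high probability all these sets have size $(1+o(1))V/N$.

A task is a uniformly random sequence of $T$ clauses. The response draws its $t$-th token from the law of the $t$-th clause.

To realize this policy at width $d'$, let the $i$-th pair of coordinates of $g_v$ be the unit vector at angle $2\pi a_i(v)/N$, and use zero bias. A long hidden vector in that plane, at angle $2\pi a/N$, approximates $q_{(i,a)}$. Choose its length so that the response laws differ by at most $1/T$. It then suffices to treat the laws $q_j$ themselves.

**Idea of the proof.** Cheap components let us guess many attributes from an incidence matrix. There are too few incidence matrices for this to be possible.

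*Step 1: low levels.* For fixed $w<u$,

$$t(e^{w\Lambda})\le\delta+(1+o(1))\,e^{w\Lambda}/N=o(1).$$

The first term bounds the mass outside $Q_j$, and the second the capped mass inside.

*Step 2: guessing attributes.* Fix $w\in(u,1)$ and a large constant $C$, and put $L=e^{w\Lambda}$. For each clause draw $\lceil CL/N\rceil$ independent random halfspaces, so that there are $n\le2CAL$ in total. Guess $a_i(v)$ to be the least $a$ such that a halfspace of clause $(i,a)$ contains $v$. Guess $1$ if there is none.

A halfspace of clause $j$ contains $v$ with probability at least

$$1-e^{-CY_{jv}/N}\ge\min\{Y_{jv}/N,1\}-e^{-C},$$

where the probability refers to at least one of the draws. Since $Y_{jv}/V\le\bar p_j(v)$,

$$\frac1{AV}\sum_j\sum_{v\in Q_j}\min\Big\{\frac{Y_{jv}}N,1\Big\}=\operatorname{avg}_j\sum_v\min\Big\{\frac{Y_{jv}}V,q_j(v)\Big\}+o(1)\ge t(L)-\delta-o(1).$$

The expected number of incidences with $v\notin Q_j$ is at most $2C\delta AV$. A guess is correct when the true clause covers $v$ and no other clause of that attribute does. So the expected fraction of correct guesses is at least $t(L)-e^{-C}-o(1)$.

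The expected total number of incidences is at most $2CAV$. By Markov's inequality it exceeds $A\Lambda V$ with probability $o(1)$. Hence some incidence matrix has at most $A\Lambda V$ ones and guesses a fraction at least $t(L)-e^{-C}-o(1)$ correctly.

*Step 3: there are too few matrices.* In case (a), apply Lemma 8(a) with $k=A\Lambda$ and $d/2\le\alpha A$. Its three terms are at most $AV(\alpha w\Lambda+O(1))$, $O(AV\log\Lambda)$ and $O(AVe^{-(1-w)\Lambda}\log V)$.

In case (b), apply Lemma 8(b) with $d+1\le\alpha A$ and $n=o(V)$. In both cases the number of matrices is at most

$$\exp\big(AV\Lambda(\alpha w+o(1))\big).$$

This family does not depend on the attributes. A fixed matrix guesses a fraction $f$ of them correctly with probability at most $2^{AV}N^{-fAV}$. By a union bound, with high probability no matrix achieves a fixed $f>\alpha w/u$. Since $C$ was arbitrary,

$$t(e^{w\Lambda})\le\alpha w/u+o(1)$$

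with high probability, for all readouts at once.

*Step 4: integration.* Apply Steps 1 and 3 on an arbitrarily fine finite grid of $w$, and use the monotonicity of $t$. Since $H(q_j)=\log V-u\Lambda+o(1)$, Lemma 9 gives

$$\frac1\Lambda\operatorname{avg}_jc_\Gamma(q_j)\ge\int_u^1\Big(1-\frac{\alpha w}u\Big)dw-o(1)=1-\sqrt{\alpha(2-\alpha)}-o(1).$$

Fix attributes for which this holds. For a random task, $C_\Gamma$ is a sum of $T$ independent terms bounded in absolute value by $B$, and $\sqrt T\,B=o(T\Lambda)$. So $C_\Gamma\ge\log K+\varepsilon T\Lambda/2$ with probability $1-o(1)$. Theorem 2 with $a=\varepsilon T\Lambda/6$ completes the proof. ∎

### C.4 Theorem 5

**The objects.** Now put $\Lambda=\log V$. Write $q_j(v)\propto X_{jv}$, with independent standard exponential $X_{jv}$. Since $M=V^{o(1)}$, with high probability every row of $X$ has average $1+o(1)$ and every entry is at most $3\Lambda$. Then $H(q_j)=(1-o(1))\Lambda$ for all $j$. Let $\mu_*=\psi^{-1}(\tau)$.

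**Idea of the proof.** Components capped at level $V^w$ can carry $wd\Lambda/2$ nats about each token. That is enough to account for all but a fraction $e^{-w/\mu}$ of its mass, and no more.

*Step 1: a finite family of approximations.* For the lower bound we may assume $\mu>\mu_*$. Fix $\mu'\in(\mu_*,\mu)$, and apply Appendix C.2 to any set of $M'=\lceil\mu'd\Lambda/2\rceil$ clauses.

Fix $w\in(0,1)$ and a small $\eta>0$, and put $L=V^w$. Draw $n_0=\lceil L/\eta^2\rceil$ random halfspaces per clause. Let $Z_{jv}$ be $L/n_0$ times the number of halfspaces of clause $j$ that contain $v$. It has mean $Y_{jv}$ and variance at most $\eta^2Y_{jv}$.

Some outcome therefore has $\operatorname{avg}|Z-Y|\le\eta$. It has $\operatorname{avg}Z\le2$, and hence at most $4M'V/\eta^2$ incidences. By Lemma 8(a), $Z$ belongs to a family, independent of $X$, of size at most

$$\exp\big(M'V(w/\mu'+o(1))\big).$$

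*Step 2: a volume bound.* From $Y_{jv}\le V\bar p_j(v)$ we get $\operatorname{avg}(Y-X)_+=o(1)$. Consequently $\operatorname{avg}(X-Y)_+=1-t(L)+o(1)$.

Fix $0<\beta<e^{-w/\mu'}$. If $1-t(L)\le\beta-2\eta$, then for large $V$,

$$\operatorname{avg}X\ge1-\eta,\qquad\operatorname{avg}(X-Z)_+\le\beta,\qquad\operatorname{avg}(Z-X)_+\le2\eta .$$

For fixed $Z$, the density of $X$ on this region is at most $e^{-(1-\eta)M'V}$. The indicator of the region is at most

$$\exp\Big((1+2\sqrt\eta)M'V-\frac1\beta\sum(X-Z)_+-\frac1{\sqrt\eta}\sum(Z-X)_+\Big).$$

Integrating over $\mathbb R^{M'V}$ bounds the probability of the region by $\big(e^{3\sqrt\eta}(\beta+\sqrt\eta)\big)^{M'V}$.

For small $\eta$, this survives a union bound over $Z$ and over the at most $2^M$ sets of clauses. So with high probability $1-t(V^w)\ge e^{-w/\mu'}-o(1)$, for all readouts and all such sets.

*Step 3: the lower bound.* Integrate as in Appendix C.3. Every set of $M'$ clauses has average cost at least $(\psi(\mu')-o(1))\Lambda$. Choose $\varepsilon>0$ with $\tau+\varepsilon<\psi(\mu')$. Then fewer than $M'$ clauses have $c_\Gamma(q_j)\le(\tau+\varepsilon)\Lambda$.

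On every other task, Theorem 2 with $a=\varepsilon T\Lambda/4$ gives error $1-o(1)$. The average error is at least $1-\mu'/\mu-o(1)$. Let $\mu'\downarrow\mu_*$.

*Step 4: a code for one stage.* For the upper bound we use successive refinement (Equitz & Cover, 1991) of an exponential source under one-sided error (Verdú, 1996). Fix $\mu'<\mu_*$ and an integer $r$ with $\psi(\mu')+1/r<\tau$. Put $m=\lceil\mu'\Lambda\rceil$ and $\rho=e^{-1/(r\mu')}$.

Let $U\in\mathbb R^m$ have independent coordinates, each zero with probability $\rho$ and standard exponential otherwise. Let $X'$ be an independent standard exponential vector. Laplace transforms show that $X=U+\rho X'$ is again a standard exponential vector. Its log-likelihood ratio is

$$\log\frac{f_U(X)}{f(X)}=m\log\frac1\rho+\sum_{i=1}^m(X_i-X_i').$$

The sum has mean zero and variance at most $4m$. Apply Lemma 7 with threshold $\rho^{-m}e^{m^{2/3}}$ and

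$$N=\big\lceil\rho^{-m}e^{2m^{2/3}}\big\rceil=V^{1/r+o(1)}.$$

We obtain nonnegative vectors $u_1,\dots,u_N$ such that, for a uniform index $I$, the law of $u_I+\rho X'$ is within $o(1)$ of the standard exponential law. By maximal coupling there is a joint law of $(X,I,X')$ in which $X$ and $X'$ are both standard exponential vectors and $X=u_I+\rho X'$ with probability $1-o(1)$.

*Step 5: a tree of tokens.* Distribute $\min\{M,md/2\}$ clauses among $d/2$ blocks of size $m$, padding with dummy clauses. In one block, each token has a vector $X^{(0)}\in\mathbb R^m$. Independently for each token, apply the conditional law of $(I,X')$ given $X$ a total of $r$ times. This produces $(I_k,X^{(k)})$ for $1\le k\le r$.

Call a token *good* if all $r$ identities hold, which has probability $1-o(1)$. For a good token and every $k\le r$,

$$X^{(0)}=\sum_{l=1}^k\rho^{l-1}u_{I_l}+\rho^kX^{(k)}.\tag{C.1}$$

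A *cluster of level $k\le r$* is the set of good tokens sharing a value of $(I_1,\dots,I_k)$. The clusters of level $r+1$ are all single tokens. There are at most $V^{k/r+o(1)}$ clusters of level $k$.

By (C.1), each $q_j$ in the block is a mixture of uniform laws on clusters. The last remainder and the mass of bad tokens go to level $r+1$.

For $0\le k\le r$, the unnormalized mass that one token sends above level $k$ is at most $X_{jv}$. Its mean is at most $\rho^k+o(1)$, by (C.1) and Cauchy–Schwarz on the bad event. By Chebyshev's inequality and a union bound, with high probability the levels above $k$ have weight at most $\rho^k+o(1)$, for every clause and every $k$.

Let $\mathcal F^\circ$ be the set of uniform laws on clusters. The cost of $q_j$ over $\mathcal F^\circ$ is at most the entropy of the chosen cluster. This entropy is at most

$$\log(r+1)+\frac\Lambda r\sum_{k=0}^r\rho^k+o(\Lambda)\le\big(\psi(\mu')+1/r+o(1)\big)\Lambda .$$

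Apply Theorem 2 to $\mathcal F^\circ$, with $\Gamma=0$ and $a$ a small multiple of $T\Lambda$. It gives error $o(1)$ on all these tasks.

*Step 6: two coordinates realize a tree.* Give a good token the address $(I_1,\dots,I_r,v)$ and a bad token the address $(N+1,\dots,N+1,v)$. For a small $\gamma>0$, map the address $(i_1,\dots,i_{r+1})$ to $x_v=\sum_li_l\gamma^l$. Give the block the two readout coordinates $(x_v,x_v^2)$, and use zero bias.

For a cluster with address prefix $(i_1,\dots,i_k)$, put $x_*=\sum_{l\le k}i_l\gamma^l$. Up to a common constant, the logits

$$-\gamma^{-2k-1}(x_v-x_*)^2$$

are linear in these two coordinates. As $\gamma\to0$ they tend to zero inside the cluster, where $|x_v-x_*|=O(\gamma^{k+1})$. They tend to $-\infty$ outside it, where $|x_v-x_*|\ge\gamma^k/2$.

Choose $\gamma$ so that every law in $\mathcal F^\circ$ is matched within $1/T^2$ in total variation. Each response law then changes by at most $1/T$. The $d/2$ blocks use width $d$, and the average error is at most $(1-\mu'/\mu)_++o(1)$. Let $\mu'\uparrow\mu_*$. ∎
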